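\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\umax}{u_{\max}}

\title{Free-Time Maneuvers and Probability-One Stationkeeping Under Missed Thrust Events: An Exact Reduction for Volume-Preserving Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Missed thrust events are usually assigned a propellant margin that depends on their frequency and duration. This paper shows that, for free-time maneuvers with probability-one path constraints, the optimal propellant cost depends on neither. The setting is impulsive control of nonlinear volume-preserving dynamics, with exact state knowledge, an initial density, bounded nondegenerate multiplicative execution errors, and a constraint set of finite phase volume. Outages are independent of the state and can be arbitrarily long, and arbitrarily long runs of availability occur. Their only effect on the cost is to shrink the constraint set to the states that coast safely forever. On that set, one causal policy, which uses no outage statistics, reproduces the expected burn costs and the terminal distribution of any given outage-free policy. The optimum is the value of an infinite-dimensional linear program in which the outage process does not appear. For Markov outages, under a nonconjugacy condition and almost-sure stabilizability of the linearization, safe stationkeeping is then possible if and only if coasting is safe. This excludes thin tubes about unstable orbits, but admits unstable three-body orbits whose linearization is not mean square stabilizable. For renewal outages of finite mean, two-sided bounds show that the time needed to realize a prescribed regular distribution of many small burns depends, to leading order, only on the duty cycle.
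\end{abstract}

\section{Introduction}

A spacecraft on a libration point orbit relies on regular trajectory correction maneuvers (TCMs). These maneuvers are executed with errors that scale with the command~\cite{gates}, and some are not executed at all because the spacecraft has entered a safe mode. Flight data on such missed thrust events (MTEs) are fitted by exponential or Weibull laws~\cite{imken}, neither of which bounds the length of an outage. A designer needs to know when safety can still be guaranteed, and what the guarantee costs in propellant and in time.

Existing answers are mainly computational. They include Monte Carlo margin analysis~\cite{laipert}, scenario-based optimization~\cite{scenario}, and Markov jump models~\cite{masto}. Constrained control of unstable linear systems with random input losses is studied in~\cite{trodden}. The starting point of this paper is the work of Shrivastava and Oguri~\cite{source}, who pose nonlinear stationkeeping with MTEs, execution errors, probability-one path constraints, and mean square convergence. Regarding that problem as intractable, they linearize it and synthesize gains by linear matrix inequalities (LMIs). Their experiments relax the invariance inequality for the failure-to-failure transition, which gives up the probability-one guarantee, and show costs that rise with the recovery time. The feasibility and the optimal cost of the nonlinear problem are left undetermined.

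Two older ideas bear on that problem. The first is passive safety, under which the coasting trajectory is required to remain admissible after a thruster failure~\cite{breger,marsillach}. The second is that Poincar\'e recurrence makes conservative systems controllable~\cite{lobry,hairer}. This has been used in the three-body problem~\cite{caillau} and recently for data-driven reachability~\cite{ouyang}. Travel times are estimated in~\cite{fish} for fully actuated incompressible flows, and in~\cite{bombrun} for systems that can be averaged. These recurrence and travel-time results assume that the control acts when it is commanded. The two ideas are linked: unbounded outages force passive safety, and passive safety in a set of finite volume forces recurrence.

To exploit this link, we use the filling scheme of Chacon and Ornstein~\cite{chacon} and Rost~\cite{rost}, occupation measures and memoryless policies~\cite{derman,altman}, and the application of Wiener's lemma to renewal sequences~\cite{efp}. The main step is to run the filling scheme against an arbitrary availability sequence that is revealed one node at a time. This gives exact identities for each outage history separately.

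This paper makes three contributions, all for impulsive control with exact state knowledge under Assumptions~\ref{as:dyn} and~\ref{as:err}. First, under two mild conditions on the outages, Theorem~\ref{thm:reduction} reduces every free-time transfer with probability-one constraints to an outage-free problem and to a linear program. Second, under the additional Assumption~\ref{as:sk}, Theorem~\ref{thm:sk} decides the feasibility of the nonlinear stationkeeping problem of~\cite{source} and identifies its optimal effort and fuel. Third, for renewal outages, Theorem~\ref{thm:time} bounds from both sides the time needed to realize a given distribution of burns. These are structural results. The policies wait for recurrences, which can take very long, and no efficient way to compute them is claimed.

Section~\ref{sec:problem} states the control problems. Section~\ref{sec:model} introduces the passively safe set and the linear program. Section~\ref{sec:synthesis} proves the three theorems, Section~\ref{sec:application} applies them to libration point orbits, and Section~\ref{sec:conclusion} concludes.

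\emph{Notation:} $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced matrix norm, and $\Z_T$ denotes the integers modulo $T$. The measure $m$ is Lebesgue measure on each slice of $\Z_T\times\R^6$. Densities, integrals, and the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer to $m$, and relations between densities hold almost everywhere. The density of a state on an event has total mass equal to the probability of that event. The constant $C$ may change from line to line.

\section{Problem Statement}\label{sec:problem}

\subsection{Dynamics and Path Constraints}

Each period is divided into $T$ intervals by nodes $k=0,1,\ldots$ The state $x_k\in\Z_T\times\R^6$ consists of the \emph{phase} $k\bmod T$, the position, and the velocity. With $F$ the coasting map from one node to the next,
\begin{equation}\label{eq:dyn}
y_k=x_k+B(I+W_k)u_k,\qquad x_{k+1}=F(y_k),\qquad B=\begin{bmatrix}0_3\\ I_3\end{bmatrix}.
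\end{equation}
Here $u_k$ is the commanded impulse, $|u_k|\le\umax$, and $W_k$ is the execution error. Burns are allowed only at the phases in a set $\mathcal K\subseteq\Z_T$ of TCM nodes. The path constraint is $y_k\in S$.

\begin{assumption}\label{as:dyn}
The map $F$ is a $C^2$ diffeomorphism between open subsets of $\Z_T\times\R^6$, advances the phase by one, and preserves $m$. The set $S$ is a Borel subset of the domain of $F$ with $m(S)<\infty$. The initial state has a density $\rho$.
\end{assumption}

By Liouville's theorem, this covers the circular restricted three-body problem (CR3BP). A constraint in continuous time is enforced by letting $S$ consist of the states whose arc to the next node respects it. A bounded position tube that stays away from the primaries then gives a bounded $S$, because a fast spacecraft would leave the tube between nodes.

\subsection{Maneuver Execution Error Model}

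\begin{assumption}\label{as:err}
The matrices $W_k$ are independent and identically distributed, with $\E W_k=0$ and $\|W_k\|\le\theta<1$. For every $u\ne0$, the vector $(I+W_k)u$ has a density on $\R^3$.
\end{assumption}

The model of~\cite{source} is $Wu=\epsilon_p\,w\times u+\epsilon_mw_4u$. With independent triangular coefficients and the parameters used there, it satisfies Assumption~\ref{as:err} with $\theta=0.08$.

\subsection{Missed Thrust Model}

Node $k$ is \emph{available} if $a_k=1$. Otherwise $a_k=0$, which forces $u_k=0$. Let $\mathcal G_k$ be the information about the outage process that is known at node $k$. It includes $a_0,\ldots,a_k$ and may include a history of modes, and $\mathcal G_{-1}$ is trivial. A \emph{policy} chooses $u_k$ from $x_0,\ldots,x_k$, from $\mathcal G_k$, and from its own random numbers. The outage process, the initial state, the errors, and these random numbers are mutually independent.

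A sequence $(a_k)$ is \emph{rich} if, for every phase $j$, the set $\{n:a_{j+nT}=1\}$ contains arbitrarily long runs of consecutive integers. We use two conditions.
\begin{itemize}
\item[(O1)] For all $k,L\ge0$, $\Pp(a_k=\cdots=a_{k+L}=0\mid\mathcal G_{k-1})>0$ almost surely.
\item[(O2)] The sequence $(a_k)$ is almost surely rich.
\end{itemize}
Both hold for the two-mode and three-mode chains of~\cite{source}, which start in the failure mode. For the three-mode chain, $\mathcal K$ includes the backup nodes, which are available in the backup mode. Both conditions also hold for geometric times to failure and independent outage lengths with any unbounded law, even one of infinite mean, when the process can start in an outage.

\subsection{Nonlinear Stochastic Optimal Control Problems}

A policy is \emph{safe} if, with probability one, $y_k\in S$ for as long as it runs. Write $\Delta v=\sum_k|u_k|$.

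\begin{problem}[Stationkeeping]\label{pr:sk}
Given a $T$-periodic orbit $\bar x_k$ of $F$, minimize $\E\sum_k|u_k|^2$ or $\E\Delta v$ over safe policies for which $x_k-\bar x_k\to0$.
\end{problem}

With the first cost and mean square convergence, this is the impulsive form of Problem~1 of~\cite{source}, with the weights $Q=0$ and $R=I$ used in its experiments.

A \emph{transfer} is a policy that stops almost surely, at an available node $\tau$ of its choice and without burning there.

\begin{problem}[Free-time transfer]\label{pr:transfer}
Given Borel functions $\ell$ and $\psi$ with values in $[0,\infty]$, minimize
\[
\E\Big[\sum_{k<\tau,\ u_k\ne0}\ell(x_k,u_k)+\psi(x_\tau)\Big]
\]
over safe transfers with a finite expected number of burns.
\end{problem}

\section{Modeling Strategy}\label{sec:model}

Assumptions~\ref{as:dyn} and~\ref{as:err} are in force from now on.

\subsection{The Passively Safe Set}

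Define
\[
\Omega=\{x: F^ix\in S\ \text{for all } i\ge0\}.
\]
Since $F\Omega\subseteq\Omega$ and both sets have the same finite volume, $F$ is an invertible measure-preserving transformation of $\Omega$, up to null sets. Coasting acts on densities on $\Omega$ by $Uf=f\circ F^{-1}$, which is an isometry of $L^1$ and of $L^\infty$. A set $Z\subseteq\Omega$ is \emph{invariant} if $FZ=Z$ up to a null set. The inclusion $FZ\subseteq Z$ already implies this.

\begin{lemma}\label{lem:passive}
(i) Under any policy, $x_k$ and $y_k$ have densities, also conditionally on the outage process. (ii) Under (O1), every safe policy stays in $\Omega$, meaning that all its states $x_k,y_k$ lie in $\Omega$ almost surely.
\end{lemma}

\begin{proof}
(i) Fix the outage process and suppose that $x_k$ has a density. Let $N$ be a null set. By Fubini's theorem, $\{v:x+Bv\in N\}$ is null in $\R^3$ for almost every $x$. Assumption~\ref{as:err} therefore gives $\Pp(y_k\in N,\,u_k\neq0)=0$. If $u_k=0$, then $y_k=x_k$. Hence $y_k$ has a density, and so does $x_{k+1}$.

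(ii) If $y_k\notin\Omega$ with positive probability, then for some $L$ the coasting orbit of $y_k$ first leaves $S$ at step $L$ with positive probability. By (O1) and independence, the next $L$ nodes are unavailable with positive conditional probability. The policy can neither burn nor stop at these nodes, so it is unsafe. The same argument applies to $x_0$, and $x_{k+1}\in F\Omega\subseteq\Omega$.
\end{proof}

\subsection{Burn Measures and the Linear Program}

The \emph{outcome} of a transfer is the pair $(\beta,\sigma)$, where $\sigma$ is the density of $x_\tau$ and
\[
\beta(\cdot)=\sum_k\Pp\big(k<\tau,\ u_k\ne0,\ (x_k,u_k)\in\cdot\,\big)
\]
is the \emph{burn measure}. The cost in Problem~\ref{pr:transfer} equals $\int\ell\,d\beta+\int\psi\sigma$.

\begin{definition}\label{def:feasible}
Let $\beta$ be a finite measure on the pairs $(x,u)$ with $x\in\Omega$ at a TCM phase and $0<|u|\le\umax$, and suppose that its state marginal has a density $b$. Let $b^+$ be the density of $x+B(I+W)u$ under $\beta$, with $W$ an independent error. Let $\sigma$ be a probability density on $\Omega$. The pair $(\beta,\sigma)$ is \emph{feasible} if $b^+$ vanishes outside $\Omega$ and
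\begin{equation}\label{eq:balance}
\int_Z s=0\quad\text{for every invariant } Z,\qquad\text{where } s=\rho-\sigma+b^+-b .
\end{equation}
\end{definition}

Equation~\eqref{eq:balance} says that the burns account for the change in every bounded conserved quantity of the coasting motion. All the conditions are linear in $(\beta,\sigma)$, and none involves the outage process.

\subsection{Impulsive Plans}

Feasible pairs can be built from ordinary error-free maneuver sequences. Let $\Omega^\circ$ be the largest open set with $m(\Omega^\circ\setminus\Omega)=0$. The maps $F$ and $F^{-1}$ preserve $\Omega^\circ$ wherever they are defined.

A \emph{plan} is a finite list of instructions of three kinds: apply $F$, apply $F^{-1}$, or add a nonzero vector $\Delta$ to the velocity. Its cost is $\sum|\Delta|$. Given an open target $G\subseteq\Omega^\circ$, a plan is \emph{valid} at $x\in\Omega^\circ$ if its coasts are defined, each velocity change occurs at a TCM phase and sweeps a segment in $\Omega^\circ$, and it ends in $G$. Validity is an open condition on $x$ and on the vectors $\Delta$. Let $d(x,G)$ be the infimum of the costs of the plans valid at $x$.

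A plan ignores the thrust bound and the execution errors. We restore both by splitting each velocity change into small burns.

\begin{lemma}\label{lem:split}
Let $0<\alpha\le1/2$, $n\ge1$, and $h_0=|\Delta|/n$. Set $e_0=0$ and, for $0\le i<n$,
\[
u_i=\Delta/n-\alpha e_i,\qquad e_{i+1}=e_i+(I+W_i)u_i-\Delta/n .
\]
Then the first $i$ executed burns add up to $i\Delta/n+e_i$, and
\[
|e_i|\le\frac{\theta h_0}{\alpha(1-\theta)},\qquad |u_i|\le\frac{h_0}{1-\theta},\qquad \E\sum_{i<n}|u_i|\le(1+\alpha)|\Delta| .
\]
\end{lemma}

\begin{proof}
We have $e_{i+1}=(1-\alpha)e_i+W_iu_i$, so $|e_{i+1}|\le(1-\alpha(1-\theta))|e_i|+\theta h_0$. The first two bounds follow by induction. Since $W_i$ is centered and independent of $e_i$, we have $\E e_i=0$ and $\E|u_i|^2=h_0^2+\alpha^2\E|e_i|^2$. Therefore
\[
\E|e_{i+1}|^2\le\big((1-\alpha)^2+\alpha^2\big)\E|e_i|^2+h_0^2\le(1-\alpha)\E|e_i|^2+h_0^2 .
\]
It follows that $\E|e_i|^2\le h_0^2/\alpha$ and $\E|u_i|^2\le(1+\alpha)h_0^2$.
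\end{proof}

\begin{lemma}\label{lem:plan}
Let a plan of cost $L$ be valid on a compact set that carries $\rho$, and fix $0<\alpha\le1/2$. For every small $h>0$ there is a feasible pair $(\beta_h,\sigma_h)$ with $\sigma_h$ carried by $G$, commands of size at most $h/(1-\theta)$, and $\int|u|\,d\beta_h\le(1+\alpha)L$. If $\rho$ is continuous, then $s_h=(I-U)c_h$ with $\|c_h\|_\infty$ bounded independently of $h$, and $hb_h^+$ converges uniformly to a bounded function as $h\to0$.
\end{lemma}

\begin{proof}
Consider a fictitious execution of the plan from $x_0$, in which time may stand still or run backward. Replace each $\Delta$ by the $n=\lceil|\Delta|/h\rceil$ burns of Lemma~\ref{lem:split}, all applied at the same node. Every state stays within $O(h)$ of its nominal value. By compactness, for small $h$ the execution is defined, stays in $\Omega^\circ$, and ends in $G$.

The commands depend only on the errors. For fixed errors, each state is thus the image of $x_0$ under a volume-preserving injection $\Psi$, and has density $\rho\circ\Psi^{-1}$. Let $\beta_h$ be the burn measure of the execution and $\sigma_h$ its final density. Summing the changes of density over all steps gives
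\[
s_h=(I-U)c_h,\qquad c_h=\sum_{\text{forward coasts}}f-\sum_{\text{backward coasts}}U^{-1}f,
\]
where $f$ is the density before the coast in question. This implies~\eqref{eq:balance}. The bounds on the commands and on the cost come from Lemma~\ref{lem:split}.

Now let $\rho$ be continuous. Each $f$ is at most $\|\rho\|_\infty$, and the number of coasts is fixed, so $c_h$ is uniformly bounded. Let $\Psi_t$ be the nominal map up to the fraction $t$ of a given velocity change. By uniform continuity, the density after its $i$th small burn differs from $\rho\circ\Psi_{i/n}^{-1}$ by $o(1)$ in the supremum norm, uniformly in $i$. Hence $hb_h^+$ is asymptotically a Riemann sum, and it converges uniformly to the sum over the velocity changes of $|\Delta|\int_0^1\rho\circ\Psi_t^{-1}dt$.
\end{proof}

\section{Recurrence-Based Controller Synthesis}\label{sec:synthesis}

\subsection{Exact Reduction of the Transfer Problem}

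We use the following consequence of Khintchine's recurrence theorem~\cite{petersen}: if $V$ is an invertible transformation preserving a finite measure $m$, and $m(E)>0$, then $\{n\ge0:m(E\cap V^nE)>0\}$ is infinite and has bounded gaps. The next lemma shows that waiting alone can produce any density that the conserved quantities allow, and can do so at an available node.

\begin{lemma}[Waiting rule]\label{lem:wait}
Suppose that, on an event known at node $k_0$, the state has a density $f$ on $\Omega$. Let $g\ge0$ be a function on $\Omega$ with $\int_Zg=\int_Zf$ for every invariant $Z$. There is a causal randomized rule that coasts until an available node $k\ge k_0$ and has the following property. For every rich sequence, the wait is almost surely finite and the state at its end has density $g$.
\end{lemma}

\begin{proof}
Put $f_{k_0}=f$ and $g_{k_0}=g$, and define
\[
h_k=a_k\min\big(U^{k-k_0}f_k,\ g_k\big),\qquad f_{k+1}=f_k-U^{k_0-k}h_k,\qquad g_{k+1}=g_k-h_k .
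\]
At node $k$, end the wait with probability $h_k/U^{k-k_0}f_k$, evaluated at the current state. This uses only $a_{k_0},\ldots,a_k$. By induction, $U^{k-k_0}f_k$ is the density of the states still waiting at node $k$, and $h_k$ is the density of those that end their wait there.

The functions $f_k$ and $g_k$ decrease to limits $f_\infty,g_\infty\ge0$, which have equal integrals over every invariant set. Let $E=\{f_\infty>0\}$ and $E'=\{g_\infty>0\}$. At an available node, $\min(U^{k-k_0}f_{k+1},g_{k+1})=0$. Consequently,
\begin{equation}\label{eq:disjoint}
m(F^{k-k_0}E\cap E')=0\qquad\text{for every available } k\ge k_0 .
\end{equation}

Suppose that $m(E)>0$. The invariant set $\bigcup_{i\in\Z}F^iE$ carries a positive integral of $f_\infty$, and hence of $g_\infty$. Thus $E''=F^iE\cap E'$ has positive measure for some $i\in\Z$. By~\eqref{eq:disjoint}, $m(F^{nT}E''\cap E'')=0$ whenever $k_0+i+nT\ge k_0$ is available. For a rich sequence, these values of $n$ contain arbitrarily long runs. This contradicts Khintchine's theorem for $V=F^T$. Therefore $f_\infty=0$, so $g_\infty=0$ and $\sum_kh_k=g$.
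\end{proof}

A transfer is called \emph{outage-free} if it is designed for $a_k\equiv1$.

\begin{theorem}[Reduction]\label{thm:reduction}
Let Assumptions~\ref{as:dyn} and~\ref{as:err} hold.
\begin{itemize}
\item[(a)] Under (O1), the states and commands of any safe transfer have the same law as those of an outage-free transfer that stays in $\Omega$.
\item[(b)] Fix an outage-free transfer that stays in $\Omega$, and fix $\eta>0$. There is one causal policy which, for every rich sequence, is a safe transfer with exactly the same outcome $(\beta,\sigma)$, and with every quantile of $\Delta v$ within $\eta$ of the original one.
\item[(c)] The outcome of a transfer that stays in $\Omega$ is feasible whenever its burn measure is finite. Conversely, for each feasible $(\beta,\sigma)$ there is one causal policy which, for every rich sequence, is a transfer that stays in $\Omega$, with terminal density $\sigma$ and burn measure at most $\beta$.
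\end{itemize}
In particular, for every outage process satisfying (O1) and (O2), the optimal value of Problem~\ref{pr:transfer} is
\begin{equation}\label{eq:lp}
\inf\Big\{\int\ell\,d\beta+\int\psi\sigma:\ (\beta,\sigma)\text{ feasible}\Big\},
\end{equation}
with $\inf\emptyset=\infty$.
\end{theorem}

\begin{proof}
(a) An outage-free controller can simulate the outage process with its own random numbers. The transfer stays in $\Omega$ by Lemma~\ref{lem:passive}.

(b) For the given transfer, round each $|u_i|$ up to a multiple of $\eta2^{-i-1}$, and let $z_n$ be the sum of the rounded values over $i<n$. This counter takes countably many values, and $z_\tau-\eta\le\Delta v\le z_\tau$. On $\{\tau\ge n\}$, let $\nu_n(\cdot\mid x,z)$ be the conditional law of the action at node $n$ given $(x_n,z_n)=(x,z)$. An action is either stopping or a command, possibly zero.

The new policy works in rounds $n=0,1,\ldots$, each held at an available node. In round $n$ it draws an action from $\nu_n$ and updates its counter. We arrange that, for every rich sequence,
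\begin{equation}\label{eq:claim}
\text{the state and counter in round $n$ have the law of $(x_n,z_n)$ on $\{\tau\ge n\}$.}
\end{equation}
For $n=0$, apply Lemma~\ref{lem:wait} with $f=g=\rho$.

Assume~\eqref{eq:claim} for $n$. The phase is part of the state, so the drawn command is allowed. The state one node later and the updated counter have the law of $(x_{n+1},z_{n+1})$ on $\{\tau\ge n+1\}$. Split according to the node $k$ at which round $n$ was held and the value of the updated counter. On each of these countably many events, the state at node $k+1$ has a density $f$ on $\Omega$. This density is determined by $a_0,\ldots,a_k$, so the controller knows it. Apply Lemma~\ref{lem:wait} from node $k+1$ with $g=f$, and hold round $n+1$ at the end of the wait. Summing over $k$ proves~\eqref{eq:claim} for $n+1$.

It follows that the new policy stops almost surely, and that its burn measure, its terminal density, and the law of its final counter are the original ones. The last fact gives the statement on quantiles. All burns end in $\Omega$ and coasting preserves $\Omega$, so the policy is safe.

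(c) Let $Z$ be invariant. By Lemma~\ref{lem:passive}(i), coasting almost surely leaves $\mathbf 1_Z$ unchanged. Thus
\[
\mathbf 1_Z(x_\tau)-\mathbf 1_Z(x_0)=\sum_{k<\tau,\ u_k\ne0}\big(\mathbf 1_Z(y_k)-\mathbf 1_Z(x_k)\big).
\]
If $\beta$ is finite, taking expectations gives~\eqref{eq:balance}.

Conversely, let $(\beta,\sigma)$ be feasible. Taking $Z=\Omega$ shows that $\Omega$ carries $\rho$. Let $\Pi$ be conditional expectation onto the invariant sets. For $0\le f\le\rho+b^+$, define
\[
\mathcal Lf=(b+\sigma)\,\frac{\Pi f}{\Pi(b+\sigma)},\qquad 0/0=0 .
\]
Equation~\eqref{eq:balance} reads $\Pi(\rho+b^+)=\Pi(b+\sigma)$. Hence $\Pi\mathcal Lf=\Pi f=\Pi Uf$ and $\mathcal L(\rho+b^+)=b+\sigma$. The map $\mathcal L$ is additive and monotone.

The policy again works in rounds. Let $f_0=\rho$, and let $f_n$ be the density just after the $n$th burn. Splitting by the node of that burn as in (b), use Lemma~\ref{lem:wait} from the next node to reach an available node with total density $\mathcal Lf_n$. For $n=0$ the wait starts at node $0$. At the end of the wait, stop with probability $\sigma/(b+\sigma)$. Otherwise draw a command from the conditional law of $u$ given $x$ under $\beta$.

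Suppose that $\sum_{n\le N}f_n\le\rho+b^+$, which is true for $N=0$. Then $\sum_{n\le N}\mathcal Lf_n\le b+\sigma$. The burns of rounds $0,\ldots,N$ therefore have measure at most $\beta$, and $\sum_{n\le N+1}f_n\le\rho+b^+$. By induction, all rounds are well defined, all burns end in $\Omega$, and the burn measure is at most $\beta$. Since $\beta$ is finite, the policy stops almost surely. Its terminal density is at most $\sigma$ and has mass one, so it equals $\sigma$.

Formula~\eqref{eq:lp} follows from (a), (c), and $\ell\ge0$.
\end{proof}

Parts (a) and (b) also show that the best achievable $\Delta v_{99}$ of a safe transfer to a given target is the same for all outage processes satisfying (O1) and (O2). For the same reason, a rarely used backup node lowers the optimal fuel exactly as much as a nominal node at that phase would.

\subsection{Probability-One Stationkeeping}

Convergence requires more than Theorem~\ref{thm:reduction}, because a waiting spacecraft can move far from the orbit. We use the following local conditions.

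\begin{assumption}\label{as:sk}
\leavevmode
\begin{itemize}
\item[(a)] The density $\rho$ is positive on a bounded convex open set $D_0\ni\bar x_0$ and zero elsewhere. There is a phase $0<j<T$ with $0,j\in\mathcal K$ such that, on the closure of $D_0$, the map $F^j$ is defined and the derivative of the position at node $j$ with respect to the initial velocity is invertible.
\item[(b)] The availability $a_k$ is a function of the phase and of a mode $r_k$, whose history generates $\mathcal G_k$. The mode is an irreducible, aperiodic, positive recurrent Markov chain on a finite or countable set. Only finitely many modes allow $a_k=1$.
\item[(c)] There are $T$-periodic gains $K_k(r_k)$, zero wherever burns are not allowed, and a multiple $L$ of $T$ such that, for the stationary chain,
\[
\E\log\|\Phi_{L-1}\cdots\Phi_0\|<0,\qquad \Phi_k=DF(\bar x_k)\big(I+B(I+W_k)K_k(r_k)\big).
\]
\end{itemize}
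\end{assumption}

Part (b) allows Weibull outage lengths, with the age of the outage as the mode. Part (c) is almost-sure exponential stabilizability of the linearization. By Jensen's inequality, it is implied by the mean square stability that the LMIs of~\cite{source} certify.

Let $G_\varepsilon$ be the set of states at distance less than $\varepsilon$ from the orbit point of the same phase. Let $J(\varepsilon)$ be the infimum of $\E\Delta v$ over outage-free transfers that stay in $\Omega$ and stop in $G_\varepsilon$. It is nondecreasing as $\varepsilon\downarrow0$, and we denote its limit by $J_0$.

\begin{theorem}[Stationkeeping]\label{thm:sk}
Let Assumptions~\ref{as:dyn}--\ref{as:sk}, (O1), and (O2) hold. For every $\umax>0$, the following are equivalent:
\begin{itemize}
\item[(i)] some policy that runs forever is safe;
\item[(ii)] the policy $u_k\equiv0$ is safe;
\item[(iii)] some safe policy achieves $x_k-\bar x_k\to0$ almost surely, and also in mean square if $S$ is bounded.
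\end{itemize}
When they hold, the infimum of $\E\sum_k|u_k|^2$ over the policies in (iii) is zero. The infimum of $\E\Delta v$ is the finite number $J_0$, which does not depend on the outage process.
\end{theorem}

\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by Lemma~\ref{lem:passive}. Assume (ii). Then $D_0\subseteq\Omega^\circ$, and $G_\varepsilon\subseteq\Omega^\circ$ for small $\varepsilon$.

\emph{Transfers to the orbit.} Consider the plan
\[
x\mapsto F^{-j}\big(F^j(x+B\Delta_1)+B\Delta_2\big).
\]
By Assumption~\ref{as:sk}(a), its derivative with respect to $(\Delta_1,\Delta_2)$ at zero is invertible, uniformly on the closure of $D_0$. By the implicit function theorem, each point of $D_0$ has a neighborhood in which any two points $x',x''$ are joined by such a plan, within $\Omega^\circ$ and at cost at most $C|x'-x''|$. Subdividing the segment from $x$ to $\bar x_0$ gives
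\begin{equation}\label{eq:lip}
d(x,G_{\varepsilon'})\le C|x-\bar x_0|\qquad(x\in D_0),
\end{equation}
with $C$ independent of $\varepsilon'$. Coasting backward to phase $0$ gives the analogous bound near every $\bar x_k$.

Suppose that the state at some node has a density carried by $\{d(\cdot,G_{\varepsilon'})<\lambda\}$. This open set is covered by countably many compact sets, on each of which one plan of cost below $\lambda$ is valid. Condition on the first of these sets that contains the state, and apply Lemma~\ref{lem:plan} and Theorem~\ref{thm:reduction}(c), whose construction can start at any node. This gives a transfer to $G_{\varepsilon'}$ that stays in $\Omega$ and has $\E\Delta v\le2\lambda$, for every rich sequence. In particular, $J_0$ is bounded by a constant independent of $\umax$.

\emph{Capture.} Put $e_k=x_k-\bar x_k$. Under $u_k=K_k(r_k)e_k$, we have $e_{k+1}=\Phi_ke_k+O(|e_k|^2)$, uniformly in the modes and errors. Choose $\eta>0$ so small that
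\[
Y_n=\eta+\|\Phi_{(n+1)L-1}\cdots\Phi_{nL}\|
\]
satisfies $\E\log Y_0<0$. While the deviation is below a fixed threshold, the $n$th block of $L$ steps multiplies its norm by at most $Y_n$, and any part of a block multiplies it by at most a constant.

By the ergodic theorem, the products $Y_n\cdots Y_{n+i}$ decay exponentially in $i$, almost surely. This remains true conditionally on the mode at a given node, since every mode has positive stationary probability. Thus, for a start at node $k$, there is an almost surely finite random variable $\Theta$, determined by the modes and errors from node $k$ on, such that
\[
\sum_{l\ge k}|e_l|\le\Theta|e_k|\quad\text{whenever $\Theta|e_k|$ is below the threshold.}
\]
The conditional law of $\Theta$ depends only on $(k\bmod L,r_k)$, which takes finitely many values at available nodes. Given a small $\varepsilon$, we can therefore choose $\varepsilon'\in(0,\varepsilon)$ such that $\Pp(\Theta\varepsilon'\le\varepsilon)\ge1/2$ in all these cases.

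An \emph{attempt} starts in $G_{\varepsilon'}$ at an available node. It applies the linear feedback while the running sum of the $|e_l|$ is at most $\varepsilon$, and it fails at the first node where the sum exceeds $\varepsilon$. By the strong Markov property, it continues forever with conditional probability at least $1/2$, and in that case $e_k\to0$. An attempt uses at most $C\varepsilon$ of fuel, and all its states, including the state at failure, lie in $G_{C\varepsilon}$. For small $\varepsilon$, it therefore respects the thrust bound and, by Lemma~\ref{lem:passive}(i), stays in $\Omega$ almost surely.

\emph{The policy.} By Theorem~\ref{thm:reduction}(b), reach $G_{\varepsilon'}$ with expected fuel at most $J(\varepsilon')+\varepsilon$, and start an attempt. After a failure, condition on the number of the attempt, the node of failure, and the mode history up to that node. The state then has a density on $G_{C\varepsilon}$, which is unaffected by conditioning on later modes. By~\eqref{eq:lip} and the first step, it can be returned safely to $G_{\varepsilon'}$ with expected fuel at most $C\varepsilon$. Start a new attempt there.

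The expected number of attempts is at most two. The policy is therefore safe, converges almost surely, and has $\E\Delta v\le J_0+C\varepsilon$. If $S$ is bounded, so are the states, and bounded convergence gives convergence in mean square. This proves (iii).

\emph{Optimal values.} Any policy in (iii) stays in $\Omega$ and enters every $G_\varepsilon$ almost surely. Simulating its outages and stopping at the first entry gives an outage-free transfer. Hence $\E\Delta v\ge J(\varepsilon)$ for every $\varepsilon$, and the infimum is $J_0$. Finally, run the construction with a smaller thrust bound $u'$. Then $\E\sum|u_k|^2\le u'\,\E\Delta v\le Cu'$, which tends to zero with $u'$.
\end{proof}

\subsection{Flight Time and the Duty Cycle}

The policies above wait for a separate recurrence before every burn, and we have no bound on their duration. We now give a different construction whose duration can be estimated sharply.

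In this subsection $a_0=1$, and the gaps between available nodes have a common law $(\gamma_n)_{n\ge1}$ with $\gamma_1>0$ and finite mean $1/\pi$. Each gap is independent of all the information known when it begins. The number $\pi$ is the \emph{duty cycle}. Write
\[
1-\sum_n\gamma_nz^n=(1-z)Q(z),\qquad Q(z)=\sum_{n\ge0}\Big(\sum_{i>n}\gamma_i\Big)z^n .
\]
The coefficients of $Q$ are summable. It has no zero in $|z|\le1$, because $\gamma_1>0$ and $Q(1)=1/\pi$. By Wiener's lemma, as in~\cite{efp}, the Taylor coefficients of $H=1/Q$ then have a finite absolute sum $\Lambda$. The operator $R=\sum_n\gamma_nU^n$ transports a density across one gap, and on $L^1$ and $L^\infty$ we have
\begin{equation}\label{eq:wiener}
(I-R)H(U)=H(U)(I-R)=I-U,\qquad \|H(U)\|\le\Lambda .
\end{equation}

The coefficients of $H$ are the successive differences of $\Pp(a_n=1)$, starting with $1$. For the two-mode chain with $\chi=p_{11}+p_{22}-1\ge0$, we have $\Pp(a_n=1)=\pi+(1-\pi)\chi^n$. Hence $\Lambda=2-\pi$, however long the outages are.

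A \emph{trap} of a feasible pair is an invariant set on which $\sigma=0$ and out of which no burn leads, up to null sets. The pair is \emph{reduced} if $b=0$ on every trap. For a trap $Z$ we have $\int_Zb^+\ge\int_Zb$, so~\eqref{eq:balance} shows that $\rho=0$ on $Z$ and that no burn leads into $Z$ from outside. Countable unions of traps are traps, so there is a largest one up to null sets. Deleting the burns in it gives a reduced feasible pair with the same $\sigma$. This operation multiplies $b$, $b^+$, and $s$ by the indicator of an invariant set.

\begin{theorem}[Flight time]\label{thm:time}
Under Assumptions~\ref{as:dyn} and~\ref{as:err} and the renewal model above, let $(\beta,\sigma)$ be a reduced feasible pair. Suppose that $b^+$ is bounded and that $s=(I-U)c$ with $c$ bounded. Let $\tau^*$ be the infimum of $\E\tau$ over the transfers that stay in $\Omega$ and have outcome exactly $(\beta,\sigma)$. With $\Gamma=2\Lambda m(\Omega)\|c\|_\infty$, for every $n\ge0$,
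\begin{equation}\label{eq:time}
\int_\Omega\max_{0\le i\le n}U^ib^+-n\Gamma\ \le\ \pi\tau^*\ \le\ \int_\Omega\sup_{i\ge0}U^ib^++\Gamma .
\end{equation}
The upper bound holds already for memoryless randomized feedback.
\end{theorem}

\begin{proof}
For a transfer, let $\mu$ be the density of the expected number of visits at available nodes. Let $w$ be the corresponding density of the states $y_k$ that leave these nodes without stopping. Then
\begin{equation}\label{eq:occupation}
\mu=\rho+Rw,\qquad w=\mu-\sigma-b+b^+\ge b^+,\qquad \pi\,\E\tau=\int w ,
\end{equation}
where the last relation is Wald's identity.

\emph{Lower bound.} Assume $\E\tau<\infty$. Equation~\eqref{eq:occupation} gives $(I-R)w=s$. By~\eqref{eq:wiener}, $\|w-Uw\|_1\le\Lambda\|s\|_1\le\Gamma$. For $0\le i\le n$,
\[
U^ib^+\le U^iw\le w+\sum_{l<n}|U^{l+1}w-U^lw| .
\]
Take the maximum over $i$ and integrate.

\emph{Upper bound.} We solve~\eqref{eq:occupation} first and then read off a policy. The bounded function $b^*=\sup_{i\ge0}U^ib^+$ satisfies $Ub^*\le b^*$, and both sides have the same integral, so $Ub^*=b^*$. For $\eta>0$, define on $\Omega$
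\[
w=b^*+\Lambda\|c\|_\infty+\eta+H(U)c,\qquad \mu=\rho+Rw .
\]
Then $w\ge b^++\eta$. Since $R$ fixes invariant functions, \eqref{eq:wiener} gives $(I-R)w=s$. Hence
\[
\mu=w+\sigma+b-b^+\ge\sigma+b+\eta .
\]
At an available node, stop with probability $\sigma/\mu$, burn with probability $b/\mu$ using the conditional law of $u$ under $\beta$, and otherwise coast.

Let $P$ be the positive linear operator that takes the density at one available node to the density at the next under this feedback. By construction $P\mu=Rw$, so $\mu=\rho+P\mu$. The actual density of visits, $\hat\mu=\sum_nP^n\rho$, is therefore at most $\mu$. Thus the policy stays in $\Omega$ and stops almost surely, with
\[
\pi\,\E\tau\le\int w\le\int b^*+\Gamma+\eta\,m(\Omega).
\]
Its terminal density $\sigma\hat\mu/\mu\le\sigma$ has mass one, so it equals $\sigma$.

It remains to identify the burn measure, which is $(\hat\mu/\mu)\beta$. Let $Z=\{\hat\mu<\mu\}$. We have just seen that $\sigma=0$ on $Z$. The difference $\mu-\hat\mu$ is fixed by $P$. Since coasting has positive probability everywhere and $\gamma_1>0$, this gives $FZ\subseteq Z$, so $Z$ is invariant. The same fixed-point equation then shows that burns from $Z$ end in $Z$. Hence $Z$ is a trap, $b=0$ on $Z$, and the burn measure is $\beta$. Let $\eta\to0$.
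\end{proof}

When burns are many and small, the integrals in~\eqref{eq:time} grow while $\Gamma$ stays bounded, and the two bounds agree to leading order.

\begin{corollary}[Duty-cycle law]\label{cor:duty}
Let $\rho$ be continuous, with compact support on which $d(\cdot,G)<L$. For every small $\umax$ there are a reduced feasible pair, with $\sigma$ carried by $G$ and $\int|u|\,d\beta<L$, and a number $\kappa(\umax)$, bounded as $\umax\to0$. Neither depends on the gap law, and the time $\tau^*$ for this pair satisfies
\[
\tau^*=\frac{\kappa(\umax)+o(1)}{\pi\,\umax}\qquad(\umax\to0).
\]
The error term is uniform over gap laws with bounded $\Lambda$, and hence over all two-mode chains with $p_{11}+p_{22}\ge1$.
\end{corollary}

\begin{proof}
Cover the support by finitely many open sets, on each of which one plan of cost below $L$ is valid. Split $\rho$ by a continuous partition of unity. Apply Lemma~\ref{lem:plan} to each part, with $h=(1-\theta)\umax$ and small fixed $\alpha$, and add the resulting pairs. Then $\|c_h\|_\infty\le C$, and $hb_h^+$ converges uniformly to a bounded $\varphi\ge0$.

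Remove the burns in the largest trap $Z_h$, and restrict $c_h$ to its complement. Put $\varphi^*=\sup_{i\ge0}U^i\varphi$. Multiplying~\eqref{eq:time} by $h$ gives
\[
\Big|h\pi\tau^*-\int_{\Omega\setminus Z_h}\varphi^*\Big|\le\int_\Omega\Big(\varphi^*-\max_{0\le i\le n}U^i\varphi\Big)+m(\Omega)\|hb_h^+-\varphi\|_\infty+C(n+1)\Lambda h ,
\]
where $b_h^+$ is taken before the removal. Let $h\to0$ and then $n\to\infty$. The claim follows with $\kappa=(1-\theta)^{-1}\int_{\Omega\setminus Z_h}\varphi^*$.
\end{proof}

The constant $\kappa$ refers to the prescribed burn measure and need not be optimal among all transfers to $G$. The order is optimal whenever the least fuel needed stays positive, because every transfer satisfies $\E\Delta v\le\pi\umax\E\tau$.

\section{Application to Libration Point Orbits}\label{sec:application}

\subsection{Tubes About the Baseline Orbit}

\begin{corollary}\label{cor:negative}
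Under (O1), no policy is safe in either of the following cases, whatever the thrust bound.
\begin{itemize}
\item[(a)] The monodromy matrix has an eigenvalue of modulus greater than one, and $S$ lies in a sufficiently small neighborhood of the orbit.
\item[(b)] The dynamics are autonomous, and the orbit is a limit of periodic orbits whose periods tend to its own but differ from it. The density $\rho$ is positive near $\bar x_0$, and at some phase $S$ bounds the position error by less than half the spatial diameter of the orbit.
\end{itemize}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:passive}(ii), it suffices to show that $\Omega$ does not carry $\rho$.

(a) By the center-stable manifold theorem~\cite[Theorem III.7]{shub}, the points whose forward orbits under $F^T$ remain near $\bar x_0$ lie on a $C^1$ manifold tangent to the center-stable subspace. It has positive codimension, so $m(\Omega)=0$.

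(b) Take one of the neighboring periodic orbits, started near $\bar x_0$. At the given phase of successive revolutions, the baseline is always at the same point, while the neighbor advances along its orbit by a small nonzero time shift. The neighbor therefore comes close to every point of the baseline, and one of these is at least half a diameter away. It violates the bound strictly at a finite time, and so does an open set of initial states.
\end{proof}

The position bounds in~\cite{source} are much smaller than the orbits at one or more nodes. Wherever the period varies along the halo family, case (b) thus shows that the loss of the probability-one guarantee cannot be repaired by a better LMI or by nonlinear feedback.

\subsection{Unstable Orbits in a Bounded Hill Region}

Instability of the orbit is not itself an obstruction. Consider the spatial CR3BP with point masses, and an energy $E$ between that of $L_1$ and the next critical value. The Hill region has a bounded component containing both primaries~\cite{szebehely}. Let $S$ consist of the states over that component that have energy below $E$ and lie in the domain of $F$.

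The velocity ball at distance $\varrho$ from a primary has volume $O(\varrho^{-3/2})$, so $m(S)<\infty$. After regularization~\cite{moser}, the collision states form a two-dimensional subset of each five-dimensional energy level, so collision orbits form a null set. Conservation of energy then gives $\Omega=S$ up to a null set. The region contains the small Lyapunov orbits about $L_1$, which have a multiplier $\lambda>1$.

\begin{corollary}\label{cor:positive}
Fix such an orbit and a number $\pi\in(0,1)$. Take sufficiently many equally spaced nodes with $0,1\in\mathcal K$, and let $\rho$ be uniform on a sufficiently small ball about $\bar x_0$. There is $\theta_0>0$ such that the following holds for all errors with $\theta<\theta_0$ and all $\umax>0$. For every irreducible two-mode chain that starts in the failure mode, has stationary availability $\pi$, and satisfies $p_{11}+p_{22}\ge1$, a safe policy converges to the orbit almost surely with finite expected $\Delta v$. This includes the chains with $p_{22}^T\lambda^2\ge1$, for which the linearization is not mean square stabilizable.
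\end{corollary}

\begin{proof}
For node spacing $\delta t$, the derivative in Assumption~\ref{as:sk}(a) is $\delta t\,I+O(\delta t^2)$, which is invertible for small $\delta t$. Choose a gain at phase $0$ that cancels the linearized position error at phase $1$, and a gain at phase $1$ that cancels the velocity error.

The product of the $\Phi_k$ over one period always has norm at most $C$. Its norm is at most $C\theta$ if both nodes are available, an event of stationary probability $\pi p_{11}\ge\pi^2$. Its expected logarithm is therefore at most $\log C+\pi^2\log\theta$, which is negative for $\theta<\theta_0=C^{-1/\pi^2}$. Theorem~\ref{thm:sk} applies.

In the linearization, the event that the initial outage lasts $n$ periods contributes at least a constant multiple of $(p_{22}^T\lambda^2)^n$ to the mean square deviation, under every policy. At fixed $\pi$, the probability $p_{22}$ can be arbitrarily close to one.
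\end{proof}

\section{Conclusion}\label{sec:conclusion}

For impulsive control of volume-preserving dynamics in a constraint set of finite volume, probability-one safety under unbounded outages confines the spacecraft to the passively safe set. Recurrence on that set removes the outage statistics from the free-time fuel problem, which becomes an exact linear program. Under local nonconjugacy and almost-sure stabilizability, stationkeeping is feasible precisely when coasting is safe, even if the linearization has no mean square stabilizing controller. The outage statistics remain in the flight time, where for renewal outages and the burn distributions of Corollary~\ref{cor:duty} they enter to leading order only through the duty cycle. Navigation errors, additive disturbances, deadlines, and constraints that may be violated with small probability lie outside these results.

\end{document}
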